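# The Swendsen-Wang Process for the Ising Model on Arbitrary Dense Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Swendsen-Wang process for the ferromagnetic Ising model with no external field, on $n$ vertex graphs of minimum degree at least $\delta n$, where $\delta>0$ is fixed. On every such graph the mixing time is $O(n^{1/4})$ uniformly in the temperature, and at some temperature it is $\Omega(n^{1/4})$. The upper bound also holds on every graph, whatever its degrees, when the inverse temperature is $O(1/n)$.

## 1 Introduction

We study the mixing time of the Swendsen-Wang process [25] for the ferromagnetic Ising model, with no external field, on dense graphs.

Cooper, Dyer, Frieze and Rue [11] proved a bound of $O(n^{1/2+o(1)})$ for the complete graph $K_n$, away from the critical temperature. Long, Nachmias, Ning and Peres [20] found the correct order on $K_n$ for bond probability $c/n$ with $c$ fixed. It is $\Theta(1)$ for $c<2$, $\Theta(n^{1/4})$ for $c=2$ and $\Theta(\log n)$ for $c>2$. Blanca and Song [6] proved cutoff for $c>2$.

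A conjecture attributed to Peres (see [4], [16]) says that the mixing time is $O(n^{1/4})$ on every graph at every temperature. Our first result proves this for graphs of linear minimum degree, and shows that each of them attains the bound.

**Theorem 1** *For every $\delta>0$ there are $c,C>0$ such that the following holds. Let $G$ have $n$ vertices and minimum degree at least $\delta n$, and let $\tau(G,\beta)$ be the mixing time of the Swendsen-Wang process for the zero-field Ising model on $G$ at inverse temperature $\beta$.*

*(i) $\tau(G,\beta)\le Cn^{1/4}$ for all $\beta\ge0$.*

*(ii) $\tau(G,2/\lambda_1)\ge cn^{1/4}$, where $\lambda_1$ is the largest adjacency eigenvalue of $G$.*

The constants do not depend on $\beta$, which may approach a critical value at any rate. We assume no regularity, expansion or connectivity. A dense graph may have several critical temperatures, as two disjoint cliques of different sizes show. Several weakly joined parts may also be nearly critical at once, on different scales. The free energy then has many saddle points, and the main difficulty is to bound the time spent near them.

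Most of Theorem 1 comes from our second result, which allows unequal interactions and has no degree condition. The terms are defined in Sections 2 and 3.

**Theorem 2** *For every $K\ge1$ there are $c,C>0$ such that the following holds for the zero-field Ising model with any interaction matrix $A$ satisfying $0\le A_{ij}\le K/n$.*

*(i) The Swendsen-Wang process has mixing time at most $Cn^{1/4}$.*

*(ii) If the largest eigenvalue of $A$ is 1, the mixing time is at least $cn^{1/4}$.*

We make no attempt to optimise the dependence on $\delta$ and $K$, and we do not prove the conjecture for sparse graphs.

Park, Jang, Galanis, Shin, Štefankovič and Vigoda [22] obtained $O(\log n)$ bounds for complete bipartite graphs off the critical point, and for dense random block models with $\beta=\Omega(1)$. For general graphs, Guo and Jerrum [16] gave a polynomial bound of high degree by way of the single-edge dynamics, whose analysis was improved by Feng, Guo and Zhang [13]. For models with a nonzero external field, see [9].

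## 2 Models

Let $V=[n]$. An *interaction matrix* is a symmetric nonnegative matrix $A$ with zero diagonal. The Ising model gives a colouring $\sigma\in\{-1,+1\}^V$ probability
$$\mu(\sigma)\propto\exp\left(\tfrac12\sigma^TA\sigma\right).\tag{1}$$
Put $J=2A$ and $p_{ij}=1-e^{-J_{ij}}$. For a graph $G$ at inverse temperature $\beta$, $J$ is $\beta$ times the adjacency matrix, so each edge has $p_{ij}=p=1-e^{-\beta}$.

**Swendsen-Wang process.**

**(SW1)** Form a graph $\omega$ by joining each pair $ij$ with $\sigma_i=\sigma_j$, independently with probability $p_{ij}$.

**(SW2)** Give the components of $\omega$ independent uniform colours. $\square$

Let $\Pr$ be the law under which $\sigma\sim\mu$ and $\omega$ comes from SW1. Given $\omega$, the colouring $\sigma$ is then distributed as in SW2 (Edwards and Sokal [12]). So the transition operator is $Pf=\mathbf E(\mathbf E(f\mid\omega)\mid\sigma)$, which is self-adjoint and positive semidefinite on $L^2(\mu)$. If $\sigma^\circ$ is a second, conditionally independent colouring of $\omega$, the Dirichlet form is
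$$\mathcal E(f)=\mathbf E\,\mathrm{Var}(f\mid\omega)=\tfrac12\mathbf E(f(\sigma)-f(\sigma^\circ))^2 .$$

## 3 Mixing Time

The *mixing time* $\tau$ is the least $t$ such that $P^t(\sigma,\cdot)$ is within variation distance $1/4$ of $\mu$ for all $\sigma$. Each step produces the all-plus colouring with probability at least $2^{-n}$, so we may assume throughout that $n$ is large.

We use two standard facts [19]. If any two copies of the chain can be coupled to meet within $t$ steps with probability $\alpha$, then $\tau=O(t/\alpha)$. Also $\tau\ge(\mathrm{Var}(f)/\mathcal E(f)-1)\log2$ for every nonconstant $f$.

### 3.1 Hitting times

Let $t_H$ be the largest expected time to hit a set $S$ with $\mu(S)\ge1/2$. The next argument is that of Basu, Hermon and Peres [2].

**Lemma 3** $\tau=O(t_H)$.

**Proof** Let $f$ be an eigenfunction for the second eigenvalue $\lambda$, with $\mu(f\le0)\ge1/2$. Start the chain $(X_t)$ at a maximum of $f$, and stop the martingale $f(X_t)+(1-\lambda)\sum_{s<t}f(X_s)$ when $f\le0$. This gives $1-\lambda\ge1/t_H$.

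Stein's inequality [24] states that $\|\sup_k|P^kf|\|_2\le C\|f\|_2$ for reversible $P$, with $C$ absolute. Given a set $B$, apply it to $f=P^s1_B-\mu(B)$, where $s$ is a large multiple of $t_H$. Then $S=\{\sup_k|P^kf|\le1/10\}$ has measure at least $1/2$. The chain hits $S$ by time $t=\lceil10t_H\rceil$ with probability at least $9/10$. So $|P^{s+t}(\sigma,B)-\mu(B)|\le1/5$. $\square$

### 3.2 Occupation measures

Fix $S$ with $\mu(S)\ge1/2$ and a starting state $\sigma_0\notin S$. Let $T$ be the expected hitting time of $S$. Define $g$ by letting $Tg(\sigma)\mu(\sigma)$ be the expected number of visits to $\sigma$ before $S$ is hit. Put
$$\hat g=\mathbf E(g\mid\omega),\qquad \nu=g\cdot\Pr,\qquad\hat\nu=\hat g\cdot\Pr .$$
Both $\nu$ and $\hat\nu$ are probability measures. Under $\nu$, $\omega$ is obtained from $\sigma$ by SW1. Under $\hat\nu$, $\sigma$ is obtained from $\omega$ by SW2. The two laws of $\sigma$ are within variation distance $1/T$.

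We have $g=0$ on $S$, and $\mu(\sigma)(g-Pg)(\sigma)=1_{\sigma=\sigma_0}/T$ off $S$. So for nondecreasing $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$,
$$\mathbf E\big[(g-\hat g)(\psi(g)-\psi(\hat g))\big]=\mathbf E[\psi(g)(g-Pg)]\le1/T.\tag{2}$$
We use (2) one level of $g$ at a time, in the spirit of average conductance [21], [15]. Let $\#(\mathcal L,s)$ be the least number of intervals of length $s$ covering $\mathcal L\subseteq\mathbb R$.

**Lemma 4** *Let $s\ge1$ and $y>0$.*

*(i) $\mathcal E(\min\{g/y,1\})\le1/(yT)$.*

*(ii) $\nu(\log g\in\mathcal L,\ \hat g\le e^{-s}g)\le4\#(\mathcal L,s)/T$. The same holds with $(g,\nu)$ and $(\hat g,\hat\nu)$ interchanged.*

*(iii) Suppose that $\Pr(\mathcal A\mid\omega)\le e^{-2s}$ for all $\omega$, or that $\mathcal A=\{\mathbf E(g\mid\mathcal R)\le e^{-2s}g\}$ for a $\sigma$-field $\mathcal R$ which determines $\omega$. Then*
$$\nu(\mathcal A,\ \log g\in\mathcal L)\le4\#(\mathcal L,s)/T+e^{-s}.$$

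**Proof** (i) Use (2) with $\psi(t)=\min\{t/y,1\}$, which is $1/y$-Lipschitz.

(ii) For an interval $[a,a+s]$, let $\psi(t)$ rise from 0 to 1, linearly in $\log t\in[a-s,a+s]$. On the stated event the first integrand in (2) is at least $g/4$. This integrand is nonnegative and symmetric in $g,\hat g$.

(iii) In both cases $\nu(\mathcal A,\ \hat g>e^{-s}g)\le e^{-s}\mathbf E\hat g=e^{-s}$. Now apply (ii). $\square$

## 4 Ising Model with Interactions of Order $1/n$

In this section we prove Theorem 2(i).

### 4.1 Introduction to the proof

Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$ unless we say otherwise. Products and functions of vectors are taken coordinatewise. We write $\langle w\rangle=\sum_iw_i$, and $D_w$ for the diagonal matrix with diagonal $w$. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. Thus $\|A\|_F\le K$ and $\|Aw\|_\infty\le K\|w\|/\sqrt n$.

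Let $c_0<1/4$ be a small absolute constant, fixed in Section 4.3. Let $\mathbb X$ be spanned by the eigenvectors of $A$ with eigenvalue above $c_0$, and let $\Pi$ be the orthogonal projection on $\mathbb X$. Then $r=\dim\mathbb X=O(1)$, and $\|z\|_\infty\lesssim\|z\|/\sqrt n$ for $z\in\mathbb X$. We may assume $r\ge1$, since adding a disjoint $n$-clique with interactions $1/n$ does not decrease $\tau$.

As in [3] and [18], we observe $\sigma$ through Gaussian noise. Let
$$x=\Pi\sigma+K^{-1/2}\xi,\tag{3}$$
where $\xi$ is an independent standard Gaussian in $\mathbb X$. Let $\mathbb X_0=\{x:\|x\|\le3\sqrt n\}$.

We assume that $T\ge n^{1/4}$. In Section 4.6 we define ellipsoids $\mathcal B_R$ about a most probable value of $x$. Theorem 2(i) is a consequence of two lemmas.

**Lemma 5** *There are constants $R\ge2$ and $c_1>0$ such that $\nu(x\in\mathcal B_R)\ge c_1$ and $\Pr(\sigma^\circ\in S,\ x\in\mathcal B_R)\ge c_1$.*

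**Lemma 6** *Let $R\ge2$ and $c_1>0$ be constants such that $\Pr(x\in\mathcal B_R)\ge c_1$.*

*(i) $\mathrm{Var}(f\mid x\in\mathcal B_R)\lesssim n^{1/4}\mathcal E(f)$ for every $f=f(\sigma)$.*

*(ii) There is a constant $y$ with $\nu(x\in\mathcal B_R,\ g\notin[1/y,y])\le c_1/2$.*

Indeed, let $f=\min\{yg,1\}$, so that $\mathcal E(f)\lesssim1/T$. By Lemmas 5 and 6(ii), $\Pr(x\in\mathcal B_R,f=1)\ge c_1/2y$. As $f=0$ on $S$, Lemma 5 also gives $\Pr(x\in\mathcal B_R,f\le1/2)\ge c_1-8\mathcal E(f)$. So the variance in Lemma 6(i) is bounded below, and $T\lesssim n^{1/4}$. Lemma 3 finishes the proof.

The plan is as follows. In Sections 4.2 and 4.3 we show that $x$ has density about $e^{-W}$ for an explicit $W$. In Sections 4.4 and 4.5 we find how far $x$ moves when the small components are recoloured. Section 4.6 proves Lemma 6, and relates $\log g$ to $W(x)$. Lemma 4 then bounds the time spent in a region in terms of the range of $W$ there. Section 4.7 shows that this range is small where $W$ is nearly flat, and Section 4.8 deduces Lemma 5.

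### 4.2 Most probable states

Let $\varphi(t)=t^{-1}\operatorname{artanh}t=1+t^2/3+\cdots$ and $\iota(t)=\int_0^t\operatorname{artanh}$. On $[-1,1]^n$ define the free energy
$$F(m)=\langle\iota(m)\rangle-\tfrac12m^TAm+\text{const},\qquad\min F=0 .$$
Since $F(|m|)\le F(m)$, there is a minimiser $m_*\ge0$, and $m_*=\tanh(Am_*)$. Put $L=D_{\varphi(m_*)}-A$, so that $Lm_*=0$. We will use the identity
$$\langle(Av)v\phi^2\rangle-(v\phi)^TA(v\phi)=\tfrac12\sum_{i,j}A_{ij}v_iv_j(\phi_i-\phi_j)^2.\tag{4}$$

**Lemma 7** *$L$ is positive semidefinite. For $\|m\|_\infty\le1-c$,*
$$F(m)\asymp m^TLm+\langle(m^2-m_*^2)^2\rangle.\tag{5}$$
*For $0\le u\le1-c$ and $w=u-m_*$,*
$$F(u)\asymp w^TLw+\langle(u+m_*)^2w^2\rangle,\qquad\nabla F(u)\cdot w\asymp w^TLw+\langle u(u+m_*)w^2\rangle.\tag{6}$$

**Proof** On an irreducible block of $A$, either $m_*>0$ or $m_*=0$. In the first case $L\succeq0$ by (4) with $v=m_*$. In the second, $L$ is the Hessian of $F$ at a minimum.

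The function $t\mapsto\iota(\sqrt t)$ has derivative $\varphi(\sqrt t)/2$, and its second derivative lies between $1/6$ and $C$. Expanding it about $m_*^2$ gives (5). Then (6) follows from $Lm_*=0$ and $\nabla F(u)=Lu+u(\varphi(u)-\varphi(m_*))$. $\square$

Let $B=A-K\Pi\preceq c_0I$, and define
$$W(x)=\min_m\left\{F(m)+\tfrac K2\|x-\Pi m\|^2\right\}.$$
The Hessian in $m$ is $D_{1/(1-m^2)}-B\succeq\frac34I$. So the minimiser $m=m(x)$ is unique, and
$$\operatorname{artanh}m=Bm+Kx,\qquad h=h(x):=\nabla W(x)=K(x-\Pi m)=\nabla F(m).\tag{7}$$
On $\mathbb X_0$ this gives $\|m\|_\infty\le1-c$. Strong convexity gives $\|m(x)-m(x')\|\lesssim\|x-x'\|$, and then (7) gives
$$\|m(x)-m(x')\|_\infty\lesssim\|x-x'\|/\sqrt n.\tag{8}$$
The point $x_*=\Pi m_*$ has $m(x_*)=m_*$ and $W(x_*)=0$. By the definition of $W$, we have $\|h\|^2\le2KW(x)$ and
$$W(x+\Pi w)-W(x)\le F(m+w)-F(m).\tag{9}$$

### 4.3 The colouring given $x$

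Under $\Pr$, let $\mathsf p$ be the density of $x$, and let $\pi_x$ be the law of $\sigma$ given $x$. Write $\bar f(x)=\mathbf E(f\mid x)$. Let $P_m$ be the product measure with mean $m=m(x)$, and put
$$\mathsf d=\|A(\sigma-m)\|^2+n\|JD_{\sigma-m}J\|_F^2 .$$
This is a quadratic form in $\sigma-m$ with coefficients $O(1/n)$.

We generate $\omega$ as the set of monochromatic edges of a graph $\tilde\omega$, independent of $(\sigma,x)$, which contains each pair $ij$ independently with probability $p_{ij}$. Let $Z$ be the set of isolated vertices of $\tilde\omega$. Let $\mathcal R$ be generated by $x$, $\tilde\omega$ and the colours outside $Z$. Then $\mathcal R$ determines $\omega$. Related comparisons appear in [4], [5] and [26].

We need two known results.

The Hanson-Wright inequality [23] concerns a vector $X$ with independent centred coordinates bounded by 2. It states that, for an absolute constant $c$,
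$$\Pr(|X^TMX-\mathbf EX^TMX|>t)\le2\exp\left(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\right).$$
We can therefore fix $c_0$ so that $\mathbf Ee^{X^TMX}=O(1)$ whenever $\|M\|\le c_0$ and $M$ has entries $O(1/n)$.

Chen, Liu and Vigoda [10] prove uniform block factorisation of entropy. Fix $\alpha>0$. Suppose that a measure $\pi$ on $\{\pm1\}^n$, conditioned on any set of colours, has marginals bounded away from 0 and covariance matrix of bounded norm. Then $\mathrm{Ent}_\pi f\le C\,\mathbf E\,\mathrm{Ent}_\pi(f\mid\sigma_{V\setminus U})$ for all $f\ge0$, where $U$ is a uniform set of size $\lceil\alpha n\rceil$ and $n$ is large. Here $C$ depends only on $\alpha$ and the two bounds.

**Lemma 8** *Let $x\in\mathbb X_0$.*

*(i) $\log\mathsf p(x)=-W(x)+\mathrm{const}+O(1)$, where the constant does not depend on $x$.*

*(ii) $d\pi_x/dP_m$ is bounded in $L^2(P_m)$. Also $\mathbf E((w\cdot(\sigma-m))^2\mid x)\lesssim\|w\|^2$ and $\pi_x(\mathsf d\ge t)\lesssim e^{-ct}$.*

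*(iii) $\mathrm{Ent}(f\mid x)\lesssim\mathbf E(\mathrm{Ent}(f\mid\mathcal R)\mid x)$ for $f\ge0$. Also $\mathbf E(\mathrm{Var}(f\mid x);\,x\in\mathbb X_0)\lesssim\mathcal E(f)$ for all $f$.*

**Proof** Let $Y=\frac12(\sigma-m)^TB(\sigma-m)$. By (7), the joint density of $(\sigma,x)$ is proportional to $e^{-W(x)}e^YP_m(\sigma)$. Jensen's inequality gives $\mathbf E_{P_m}e^Y\ge c$.

Let $B'$ be the part of $A$ with eigenvalues in $[-c_0,c_0]$. It has entries $O(1/n)$, since it omits $O(1)$ unit eigenvectors, each with coordinates $O(n^{-1/2})$. As $B\preceq B'$, we get $\mathbf E_{P_m}e^{2Y}\le C$. This proves (i) and the first claim of (ii). The other claims follow from the Cauchy-Schwarz and Hanson-Wright inequalities.

Conditioning on some colours gives a measure of the same form, with a principal submatrix of $B$ and bounded fields. So the same covariance bound holds, and block factorisation applies to $\pi_x$.

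Let $Z'$ keep each vertex of $Z$ with probability $1/2$. Removing $k$ edges at a vertex $i$ isolates at most $k$ other vertices. It therefore reduces the probability of any value of $Z'\setminus\{i\}$ by a factor of at most $2^k$. Hence
$$\Pr(i\in Z'\mid Z'\setminus\{i\})\ge\tfrac12\prod_j\left(1+\frac{2p_{ij}}{1-p_{ij}}\right)^{-1}\ge\tfrac12e^{-4K}.$$
So $Z$ dominates a binomial random set of constant density. Expected conditional entropy increases with the resampled set, which proves the entropy inequality. Linearising gives the same inequality for variance, and $\mathbf E\,\mathrm{Var}(f\mid\mathcal R)\le\mathcal E(f)$. $\square$

**Lemma 9** *For $s\ge1$, the event $\mathcal U=\{x\in\mathbb X_0,\ \log g\in\mathcal L,\ e^s\le g/\bar g\le e^{2s}\}$ satisfies*
$$\nu(\mathcal U)\lesssim\#(\mathcal L,s)/T+e^{-cs}.$$

**Proof** We may assume that $s$ is large. Consider $x$ with $\nu(\mathcal U\mid x)\ge e^{-s}$; the other $x$ contribute at most $e^{-s}$. Let $f$ be the density of $\nu(\cdot\mid x,\mathcal U)$ with respect to $\pi_x$. Then $e^s\le f\le e^{3s}$ on $\mathcal U$.

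Under $\nu(\cdot\mid x,\mathcal U)$, the variable $Y=\log(f/\mathbf E(f\mid\mathcal R))$ has mean at least $cs$, by Lemma 8(iii). It exceeds $3s+t$ with probability at most $e^{-t}$. So $Y\ge c's$ with probability at least $c'$, for some $c'>0$.

On $\mathcal U$ we have $g/\mathbf E(g\mid\mathcal R)=e^Y\nu(\mathcal U\mid\mathcal R)$. The part of $\mathcal U$ where $\nu(\mathcal U\mid\mathcal R)\le e^{-c's/2}$ has $\nu$-measure at most $e^{-c's/2}$. Therefore
$$c'(\nu(\mathcal U)-e^{-s})\le e^{-c's/2}+\nu\left(\log g\in\mathcal L,\ \mathbf E(g\mid\mathcal R)\le e^{-c's/2}g\right),$$
and Lemma 4(iii) applies. $\square$

### 4.4 The random graph formed in Step SW1

Given $1\le s\le n$, we always write
$$\epsilon=(s/n)^{1/4},\qquad\kappa=\epsilon^2 .$$
Let $M$ be the set of vertices coloured $-1$.

#### 4.4.1 Small components

For $q\in[0,1]^n$, let $\Lambda(q)$ be the largest eigenvalue of $D_q^{1/2}JD_q^{1/2}$. Consider the branching process equation
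$$\theta=\kappa+J\big(q(1-e^{-\theta})\big).\tag{10}$$
A *supersolution* is a vector $\theta\ge0$ satisfying (10) with $\ge$ in place of $=$.

**Lemma 10** *(i) There is a unique solution $\theta(q)\ge0$, and it lies below every supersolution.*

*(ii) $\|\theta(q)\|_\infty\lesssim\epsilon+(\Lambda(q)-1)_+$.*

*(iii) If $q'\le(1+c\epsilon)q$ then $\theta(q')\le2\theta(q)$.*

*(iv) $\Lambda(q)\le\max\{1,\ \Lambda(q')+C\|JD_{q-q'}J\|\}$.*

**Proof** (i) Iteration from 0 gives a solution $\theta$. Let $\theta'$ be a supersolution, and suppose $t=\max_i\theta_i/\theta_i'>1$. Concavity gives $\theta\le\kappa+t(\theta'-\kappa)<t\theta'$, a contradiction.

(ii) Let $\rho=1-e^{-\theta}$, so that $\theta\ge\rho+\rho^2/2$. Multiply (10) by $q\rho$ and sum, to get
$$\tfrac12\langle q\rho^3\rangle\le\kappa\langle q\rho\rangle+(\Lambda-1)_+\langle q\rho^2\rangle .$$
By Hölder's inequality, $t=(\langle q\rho^3\rangle/n)^{1/3}\lesssim\epsilon+(\Lambda-1)_+$. Also $\|\theta\|_\infty\le\kappa+2Kt$.

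(iii) We have $(1+c\epsilon)(2\rho-\rho^2)\le2\rho+c^2\kappa$. So $2\theta(q)$ is a supersolution for $q'$ when $2Kc^2\le1$.

(iv) Let $\Lambda=\Lambda(q)\ge1$ have unit eigenvector $v$, and put $w=D_q^{1/2}v$. Then $w^TJD_qJw=\Lambda^2$ and $w^TJD_qJD_qJw=\Lambda^3$. Replacing $q$ by $q'$ changes each of these by $O(\|JD_{q-q'}J\|)$. After the replacement, the second is at most $\Lambda(q')$ times the first. $\square$

For $x\in\mathbb X_0$ put $q=(1-m)/2$ and $\theta=\theta(q)$. Let $m_\pm=\max\{\pm m,0\}$. We claim that
$$\varphi(m_*)(1-m)\le1+C(m-m_*)^2+Cm_- .$$
Where $m<0$, this holds because $m_*\le|m-m_*|$. Where $m\ge0$, use $\varphi(m)(1-m)\le1-m/2$ and $\varphi(m_*)\le\varphi(m)+m/2+C(m-m_*)^2$. Since $A\preceq D_{\varphi(m_*)}$, Lemma 10(ii) now gives
$$\|\theta\|_\infty\lesssim\epsilon+\|m-m_*\|_\infty^2+\|m_-\|_\infty.\tag{11}$$

We measure displacements of $x$ in the following norms, which depend on $s$. For $1\le N\le\infty$, $w\in\mathbb R^n$ and $z\in\mathbb X$, let
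$$\begin{aligned}{}[w]_{x,N}^2&=w^TLw+\big\langle\big(m_*^2+m^2+N^{-2}(|m|+\theta+\epsilon)\big)w^2\big\rangle,\\ \|z\|_{x,N}^2&=\min_w\left\{[w]_{x,N}^2+\|z-\Pi w\|^2\right\}.\end{aligned}\tag{12}$$
Clearly
$$c\sqrt\epsilon\,\|z\|/N\le\|z\|_{x,N}\le\|z\|,\qquad\|z\|_{x,1}\le N\|z\|_{x,N}.\tag{13}$$

**Lemma 11** *Let $x,x'\in\mathbb X_0$.*

*(i) $|z^T\nabla^2W(x)z|\lesssim\|z\|_{x,\infty}^2$.*

*(ii) If $N^2\le1/\epsilon$ and $\|x-x'\|\lesssim\epsilon\sqrt n$, then $\|\cdot\|_{x,N}\asymp\|\cdot\|_{x',N}$.*

**Proof** (i) $H=\nabla^2F(m)$ differs from $L$ by a diagonal matrix with entries $O(m^2+m_*^2)$. So $|w^THw|+\|Hw\|^2\lesssim[w]^2_{x,\infty}$. Also
$$z^T\nabla^2Wz=\min_w\{w^THw+K\|z-\Pi w\|^2\}.$$
At the minimiser in (12), this strongly convex quadratic has value $O(\|z\|^2_{x,\infty})$ and gradient $O(\|z\|_{x,\infty})$. The claim follows.

(ii) By (8), $m$ changes by $O(\epsilon)$ in each coordinate, and $\epsilon^2\le\epsilon/N^2$. Apply Lemma 10(iii) a bounded number of times. $\square$

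For a large constant $s_1$ and a small constant $\eta_1$, call $(x,s)$ *admissible* if
$$s_1\le s\le\eta_1n,\qquad\|x-x_*\|^4\le n\min\{\eta_1n,\ e^{\sqrt s}\}.$$
Call a component $U$ of $\omega$ *small* if $|U|\le\ell=C_0/\kappa$, where $C_0$ is a large constant. For such $U$, the vector $x_U=\Pi1_U$ has length $O(s^{-1/2})$. Define the operator
$$\Sigma=K^{-1}I+\sum_{U\text{ small}}x_Ux_U^T\qquad\text{on }\mathbb X .$$

**Lemma 12** *Let $(x,s)$ be admissible, and let $\mathcal D$ be the event that $z^T\Sigma^{-1}z\le C\|z\|^2_{x,1}$ for all $z\in\mathbb X$. Then $\Pr(\mathcal D\mid\sigma,x)\ge0.9$ for all $\sigma$ outside a set of $\pi_x$-measure at most $e^{-s}$.*

**Proof** We exclude $\sigma$ unless
$$\mathsf d\le n\epsilon^2\qquad\text{and}\qquad\|J((1_M-q)(1-e^{-2\theta}))\|_\infty\le\kappa .$$
Put $b=\epsilon+\|\theta\|_\infty$. By Lemma 8(ii) and Hoeffding's inequality, the excluded set has measure $O(\sqrt n\,e^{-cs/b^2})$. By (8) and (11), $b^4\lesssim\min\{\eta_1,e^{\sqrt s}/n\}$. So $1/b^2$ is large, and either $s\ge\frac14\log^2n$ or $1/b^2\gtrsim n^{1/4}$. In both cases the measure is at most $e^{-s}$.

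Fix a remaining $\sigma$. Then $2\theta$ is a supersolution for $1_M$, so $\theta':=\theta(1_M)\le2\theta$.

*Trees.* For $i\in M$ let $a_i=\exp(-\kappa-(J1_M)_i)$. Consider trees $t$ on $\{1,\dots,k\}$, $k\ge1$, whose nodes carry labels $i_1,\dots,i_k\in M$, with repetitions allowed. Give $t$ the weight
$$\mathsf m(t)=\frac1{k!}\prod_ja_{i_j}\prod_{jl\in t}J_{i_ji_l},$$
and write $w(t)=\sum_jw_{i_j}$. Let $y_i$ be the total weight of trees rooted at a node labelled $i$. Then $y$ is the least solution of $y=ae^{Jy}$ on $M$. With $ae^\kappa$ in place of $a$, the vector $1_M$ is a solution. So the sums converge near $a$, and $y=e^{-\theta'}$ on $M$ by Lemma 10(i).

Replace $a$ by $ae^{\alpha w}$ and differentiate at $\alpha=0$. With $\Gamma=(D_{1/y}-J)^{-1}$ on $M$, and $u=\Gamma w$, this gives
$$\sum_t\mathsf m(t)w(t)^2=w^T\Gamma w,\qquad\sum_t\mathsf m(t)w(t)^4=3(u^2/y^2)^T\Gamma(u^2/y^2)-2\langle u^4/y^3\rangle .$$
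The inverse exists and $\|\Gamma\|\le1/\epsilon$. This follows from (4), because
$$(D_{1/y}-J)(1-y)=e^{\theta'}-1-\theta'+\kappa\ge\epsilon(1-y).$$

Let $w\in\mathbb X$ satisfy $\|w\|^2+w^T\Gamma w=1$. Then $\|u\|^2\le1/\epsilon$, and $u=y(w+Ju)$ gives $\|u\|^2_\infty\lesssim1/(n\epsilon)$. So the fourth moment above is $O(1/(n\epsilon^3))$.

Trees with more than $\ell$ nodes have total weight at most $n\|\Gamma\|/\ell^2\le n\epsilon^3/C_0^2$. Trees with a repeated label have total weight at most
$$\sum_i(\Gamma_{ii}-y_i)=\operatorname{tr}(D_yJ\Gamma JD_y)\lesssim1/\epsilon=n\epsilon^3/s .$$
By Cauchy-Schwarz, these two kinds of tree contribute at most $1/2$ to $w^T\Gamma w$, provided that $C_0$ and $s_1$ are large.

Let $\Gamma_\omega$ be the sum of $x_Ux_U^T$ over small tree components $U\subseteq M$, and let $\bar\Gamma$ be its mean given $\sigma$. The probability that $U$ is a tree component is at least the weight of the trees labelled bijectively by $U$. Hence $I+\bar\Gamma\succeq\frac12(I+\Pi\Gamma\Pi)$.

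*Concentration.* For disjoint $U,U'$, the probability that both are tree components is the product of the two probabilities, times $\exp(1_U^TJ1_{U'})=1+O(1/s)$. So if $w^T(I+\bar\Gamma)w=1$, then $w^T\Gamma_\omega w$ has variance $O(1/s)$. By polarisation in the bounded dimension $r$, we have $I+\Gamma_\omega\succeq\frac12(I+\bar\Gamma)$ with probability at least $0.9$. In this case
$$z^T\Sigma^{-1}z\lesssim z^T(I+\Pi\Gamma\Pi)^{-1}z=\min_{\tilde w\in\mathbb R^M}\{\tilde w^T\Gamma^{-1}\tilde w+\|z-\Pi\tilde w\|^2\}.\tag{14}$$

*Comparison with (12).* Given $w\in\mathbb R^n$, let $\tilde w=1_M\,(Jw)$ and $w_1=q\,(Jw)$. Since $w_1=(1-m)(\varphi(m_*)w-Lw)$, we have $\|w_1-w\|\lesssim[w]_{x,1}$, and so $[w_1]_{x,1}\lesssim[w]_{x,1}$. From $\|JD_{1_M-q}J\|\le\epsilon$ we obtain
$$\|\Pi(\tilde w-w_1)\|\lesssim\|J(\tilde w-w_1)\|\le\epsilon\|w\|,$$
$$\tilde w^T(I-J)\tilde w\le w_1^T(D_{1/q}-J)w_1+C\epsilon\|w\|^2 .$$
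Finally $D_{1/q}-J\preceq2L+CD_{|m|}$, $\Gamma^{-1}\preceq I-J+CD_\theta$ on $M$, and $|\tilde w|\lesssim|w_1|$. So (14) is $O([w]_{x,1}^2+\|z-\Pi w\|^2)$ for every $w$. $\square$

#### 4.4.2 Giant components

About large components we need only the following crude fact; compare [7].

**Lemma 13** *For each $\eta>0$ there is $\gamma=\gamma(\eta,K)\in(0,1)$ with this property. If $\Lambda(1_M)\ge1+\eta$, then given $\sigma$, the set $M$ contains a component of size at least $\gamma n$ with probability at least $1-e^{-\gamma n}$.*

**Proof** Constants here may depend on $\eta$. Let $U\subseteq M$ maximise $\Lambda(1_U)-\eta|U|/2n$. Then $\Lambda=\Lambda(1_U)\ge1+\eta/2$, and so $|U|\ge n/2K$. Let $v\ge0$ be a unit eigenvector for $\Lambda$. Deleting $i$ reduces the eigenvalue by at most $2\Lambda v_i^2$, and by at least $\eta/2n$. Hence the weights $\sqrt n\,v_i$, $i\in U$, lie between two positive constants.

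Explore $\omega[U]$ one vertex at a time for $an$ steps, starting a new component whenever no vertex is active. Stop early if $2an$ vertices have been found. If $a$ is small, each step finds an expected weight of at least $1+\eta/4$ times that of the vertex explored. The weight found in a step has uniformly exponential tails. By martingale concentration, with probability $1-e^{-cn}$ we either stop early or finish with active weight at least $cn$. In both cases linearly many vertices are active, and they lie in one component. $\square$

### 4.5 One iteration

Let $\omega_*$ consist of $\omega$ and the colours of the components which are not small. Subtracting their contribution from $x$ leaves
$$y=K^{-1/2}\xi+\sum_{U\text{ small}}\sigma_Ux_U .$$
Given $\omega_*$, let $y$ have density $\mathsf p_*$ and cumulant generating function $\Psi$, with Legendre transform $\Psi^*$. Put
$$\Sigma_t=\nabla^2\Psi(t)=K^{-1}I+\sum_U\operatorname{sech}^2(t\cdot x_U)\,x_Ux_U^T .$$
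Then $\Sigma_0=\Sigma$, and $\Sigma_t\asymp\Sigma_{t'}$ when $\|t-t'\|\lesssim\sqrt s$. The tilt $t(y)=\nabla\Psi^*(y)$ has derivative $\Sigma_t^{-1}\preceq KI$. In particular $\|\Sigma_t^{-1}z\|^2\le Kz^T\Sigma_t^{-1}z$.

**Lemma 14** *For $s\ge s_1$ and all $y$,*
$$\mathsf p_*(y)\asymp e^{-\Psi^*(y)}(\det\Sigma_{t(y)})^{-1/2}.\tag{15}$$

**Proof** Tilt by $t=t(y)$. We must show that the tilted density at its mean has order $(\det\Sigma_t)^{-1/2}$. This density is $(2\pi)^{-r}\int\phi$, where $\phi$ is the centred characteristic function. We have
$$|\phi(\zeta)|\le e^{-\|\zeta\|^2/2K-D(\zeta)^2},\qquad D(\zeta)^2=\tfrac12\sum_U\operatorname{sech}^2(t\cdot x_U)\sin^2(\zeta\cdot x_U).$$
For $\|\zeta\|\le c\sqrt s$ this is at most $\exp(-c\zeta^T\Sigma_t\zeta)$. The summands have length $O(s^{-1/2})$, so $\phi(\Sigma_t^{-1/2}\zeta)\to e^{-\|\zeta\|^2/2}$ as $s\to\infty$, uniformly for bounded $\zeta$. This range therefore contributes $((2\pi)^{r/2}+o(1))(\det\Sigma_t)^{-1/2}$ to $\int\phi$.

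The function $D$ is even and subadditive. If $\zeta_0$ minimises $D$ on a unit cube, then $D(\zeta)\ge\frac12D(\zeta-\zeta_0)$ on that cube. So $e^{-D^2}$ has integral $O((\det\Sigma_t)^{-1/2})$ over every unit cube. Summing with the Gaussian factor shows that $\|\zeta\|>c\sqrt s$ contributes $o(1)(\det\Sigma_t)^{-1/2}$. $\square$

Call $x$ *$(s,N)$-flat* if $h\cdot z\le\sqrt s\,\|z\|_{x,N}$ for all $z\in\mathbb X$. We first deal with steep points.

**Lemma 15** *The following holds if the constant $a>0$ is small enough. Let $\mathcal U$ be an event determined by $(\sigma,x)$, on which $(x,s)$ is admissible, $x$ is not $(s,1)$-flat, $g\le e^{2as}\bar g$ and $\log g\in\mathcal L$. Then*
$$\nu(\mathcal U)\lesssim\#(\mathcal L,s)/T+e^{-cs}.$$

**Proof** Let $b$ be a small constant, and let $\mathcal A=\{y^T\Sigma^{-1}y\ge b^2s\}$. Since $\Psi(t)\le t^T\Sigma t/2$, we have $\Pr(\mathcal A\mid\omega)\lesssim e^{-cb^2s}$.

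Fix $x$ as in the statement. Choose $z$ with $\|z\|_{x,1}=b\sqrt s$ and $h\cdot z\ge bs$. By (13), $\|z\|\le\epsilon\sqrt n$. So Lemma 11 gives $W(x+z)-W(x)\ge bs-Cb^2s$.

On $\mathcal D\setminus\mathcal A$, both $y$ and $y+z$ have squared $\Sigma^{-1}$-norm $O(b^2s)$. Follow the segment from 0 to either point. While $\|t\|\le\sqrt s$ we have $\Sigma_t\asymp\Sigma$, so the tilt stays $O(b\sqrt s)$ and $0\le\Psi^*\le Cb^2s$. By (15), $\mathsf p_*(y)\lesssim e^{Cb^2s}\mathsf p_*(y+z)$. Summing over $\omega_*$ gives
$$\Pr(\mathcal D\setminus\mathcal A\mid x)\lesssim e^{Cb^2s}\,\mathsf p(x+z)/\mathsf p(x)\lesssim e^{-bs/2}.$$
Given $(\sigma,x)$, the graph $\omega$ has the same law under $\nu$ and $\Pr$. So by Lemma 12,
$$\nu(\mathcal U)\lesssim e^{2as}(e^{-s}+e^{-bs/2})+\nu(\mathcal A,\ \log g\in\mathcal L).$$
Take $a\le b/8$ and apply Lemma 4(iii). $\square$

At other points we use paths of many short steps. Call the segment $[x,x+z]$ a *$k$-step path* if every $x'$ on it has $(x',s)$ admissible and
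$$\|h(x')\|\le3\sqrt s,\qquad\|z\|_{x',1}\le k,\qquad W(x')\le W(x)+O(1).$$

**Lemma 16** *Suppose that $[x,x+z(x)]$ is a $k$-step path for every $x\in\mathcal S$.*

*(i) If $z$ is constant, then $\int_{\mathcal S}(\bar f(x)-\bar f(x+z))^2\mathsf p(x)\,dx\lesssim k^2\mathcal E(f)$.*

*(ii) Suppose that $\|z(x)\|\lesssim\epsilon\sqrt n$, and that $z$ takes at most $D$ values on each cube of a grid of side $\epsilon\sqrt n$. Then*
$$\nu\big(x\in\mathcal S,\ \log g\in\mathcal L,\ g\ge6\bar g(x+z(x))\big)\lesssim Dk^2\,\#(\mathcal L,1)/T .$$

**Proof** Let $f_*=\mathbf E(f\mid\omega_*)$ and $\mathsf e(x)=\mathrm{Var}(f\mid x)+\mathbf E((f-f_*)^2\mid x)$. By Lemma 8(iii), $\int_{\mathbb X_0}\mathsf e\,\mathsf p\lesssim\mathcal E(f)$. We claim that a 1-step path satisfies
$$(\bar f(x)-\bar f(x+z))^2\lesssim\mathsf e(x)+\mathsf e(x+z).\tag{16}$$

Work under $\Pr(\cdot\mid x)$. For any $v$, the law of $\omega_*$ given $x+v$ has density
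$$\varrho(v)=\frac{\mathsf p_*(y+v)\,\mathsf p(x)}{\mathsf p_*(y)\,\mathsf p(x+v)}$$
with respect to its law given $x$. So $\varrho(v)$ has mean 1. For a unit vector $v$, (15) and Lemmas 8(i) and 11(i) give $\varrho(v)\asymp e^{(h-t(y))\cdot v}$. Apply Markov's inequality in the $2r$ coordinate directions. It shows that $\|t(y)\|\lesssim\sqrt s$ with probability at least $0.9$.

With probability at least $0.6$, this event, $\mathcal D$ and $\varrho(-z)\le10$ all hold. Then $t$ changes by $O(1)$ on $[y-z,y+z]$, and the second difference of $\Psi^*$ there is $O(1)$. The second difference of $W$ on $[x-z,x+z]$ is $O(1)$ by Lemma 11. Hence $\varrho(z)\varrho(-z)\ge c$, and $\varrho(z)\ge c/10$.

The two laws of $\omega_*$ thus share a part of mass bounded below. Integrate
$$(\bar f(x)-\bar f(x+z))^2\le2(f_*-\bar f(x))^2+2(f_*-\bar f(x+z))^2$$
over this part to get (16).

For a $k$-step path, use (16) $k$ times and apply Cauchy-Schwarz. Along the path $\mathsf p(x)\lesssim\mathsf p(x')$. So for constant $z$, the quantity $\mathbf E((f-\bar f(x+z))^2;\,x\in\mathcal S)$ is at most $Ck^2$ times the integral of $\mathsf e\,\mathsf p$ over the union of the paths. This proves (i).

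For (ii), sum this bound over cubes and values of $z$. Each point lies on paths from $O(1)$ cubes, so
$$\mathbf E((f-\bar f(x+z(x)))^2;\,x\in\mathcal S)\lesssim Dk^2\mathcal E(f).$$
For an interval $[j,j+1]$ in the cover of $\mathcal L$, take $f=\min\{e^{-j}g,1\}$. On the stated event $f=1$, $\bar f(x+z)\le1/2$ and $g\le e^{j+1}$. By Lemma 4(i) this interval contributes $O(Dk^2/T)$. $\square$

### 4.6 The central ellipsoids

Define
$$\|z\|_0^2=\min_w\left\{w^TLw+\langle(m_*^2+n^{-1/2})w^2\rangle+\|z-\Pi w\|^2\right\},\qquad\mathcal B_R=\{x:\|x-x_*\|_0\le R\}.$$
Then $\|z\|\lesssim n^{1/4}\|z\|_0$. From now on, volume in $\mathbb X$ is normalised so that $\mathcal B_1$ has volume 1, and $\mathsf p$ is the density with respect to this volume.

Let $2\le R\le n^{1/100}$ and $x\in\mathcal B_{2R}$. By (8), $\|m-m_*\|_\infty\lesssim Rn^{-1/4}$. So Lemma 11(i) gives $|z^T\nabla^2Wz|\lesssim R^2\|z\|_0^2$. Take $s$ to be a large multiple of $R^4$. By (11),
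$$|m|+\theta+\epsilon\lesssim m_*+Rn^{-1/4}\lesssim Rn^{1/4}(m_*^2+n^{-1/2}).$$
It follows that $(x,s)$ is admissible and
$$|h\cdot z|\lesssim R^3\|z\|_0,\qquad W\lesssim R^4,\qquad\|h\|\le\sqrt s,\qquad\|z\|^2_{x,1}\lesssim Rn^{1/4}\|z\|_0^2.\tag{17}$$

**Lemma 17** *(i) $\bar g\,\mathsf p\le n^C$ everywhere.*

*(ii) For all $R$ and $t$, $\nu(x\in\mathcal B_R,\ g\,\mathsf p\le e^{-t})\le R^re^{-t}$. The same holds with $\bar g$ for $g$.*

*(iii) For $2\le R\le n^{1/100}$, $\ \nu(x\in\mathcal B_R,\ g\,\mathsf p\ge e^t)\lesssim R^5e^{-t/2r}+n^{-1/10}$.*

**Proof** The function $\bar g\,\mathsf p$ is the density of $x$ under $\nu$, so (i) follows from (3). Part (ii) follows by integrating over $\mathcal B_R$.

For (iii), first discard the event $\bar g\,\mathsf p\le n^{-C}$, using (ii). Then $\log\bar g$ lies in an interval of length $O(R^4+\log n)$. Also $g/\bar g\le e^{Cn}$. Apply Lemma 9 to $O(\log n)$ dyadic ranges of $\log(g/\bar g)$ above $\log^2n$. This shows that $\log(g\,\mathsf p)\le2\log^2n$, apart from measure $O(n^{-1/10})$.

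We may assume $t\ge6r\log R+1$. For an integer $j\in[t-1,2\log^2n]$, let
$$\mathcal U_j=\{x\in\mathcal B_R,\ j\le\log(g\,\mathsf p)\le j+1\}.$$
Choose $z$ uniformly subject to $\|z\|_0\le e^{-j/2r}$, and note that $e^{-j/2r}\le R^{-3}$. By (17), $[x,x+z]$ is a $k$-step path with $k^2\lesssim1+Rn^{1/4}e^{-j/r}$. On $\mathcal U_j$, $\log g$ lies in an interval of length $O(R^4)$. So Lemma 16(ii) gives
$$\nu(\mathcal U_j,\ g\ge6\bar g(x+z))\lesssim R^4n^{-1/4}+R^5e^{-j/r}.$$
On the rest of $\mathcal U_j$, the point $x+z$ lies in $\{\bar g\,\mathsf p\ge ce^j\}$. This set has volume $O(e^{-j})$, so the probability over $z$ is $O(e^{-j/2})$. Now sum over $j$. $\square$

**Proof of Lemma 6** By hypothesis and (17), $\mathsf p\asymp1$ on $\mathcal B_R$. So (ii) follows from Lemma 17. Every segment in $\mathcal B_R$ is an $O(n^{1/8})$-step path. Integrating Lemma 16(i) over $z$ gives
$$\iint_{\mathcal B_R\times\mathcal B_R}(\bar f(x)-\bar f(x'))^2\,dx\,dx'\lesssim n^{1/4}\mathcal E(f).$$
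With Lemma 8(iii), this proves (i). $\square$

### 4.7 Nearly flat points

#### 4.7.1 Positivity

There is a partition of $V$ into $k_0=O(1)$ blocks with the following property. Let $\mathsf P$ average over blocks, and let $\psi$ be $1-m_*^2$ or $1/\varphi(m_*)$. Then
$$\|w-\psi\,(Aw)\|\le\|w\|/400\quad\text{implies}\quad\|w-\mathsf Pw\|\le\|w\|/100.\tag{18}$$
To obtain it, take the $O(1)$ unit eigenvectors $v$ of $A$ whose eigenvalues have modulus above $1/400$. Group the vertices by finely rounded values of $m_*$ and of the bounded vectors $\sqrt n\,v$.

Call $\sigma$ *positive* if $(A\sigma)_i\ge0$ for at least half of the vertices in each block.

**Lemma 18** *There is a constant $\eta_2>0$ such that if $\sigma$ is positive, $x\in\mathbb X_0$ and $W(x)\le2\eta_2n$, then $\|m_-\|^2\le C_1(\|h\|^2+\mathsf d)$.*

**Proof** Let $w=m_-$, and suppose that $\|w\|$ exceeds a large multiple of $\|h\|+\sqrt{\mathsf d}$. Since $\operatorname{artanh}m=Am+h$, we have
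$$w\le Aw+|h|,\qquad\text{and so}\qquad\|w\|_\infty\lesssim(\|w\|+\|h\|)/\sqrt n.\tag{19}$$
Also $w^T(D_{\varphi(m)}-A)w=-h\cdot w-w^TAm_+\le\|h\|\|w\|$. By (5) and (19),
$$w^TLw\le\|h\|\|w\|+C\|m^2-m_*^2\|\,\|w\|_\infty\|w\|\le\|h\|\|w\|+C\sqrt{\eta_2}\,\|w\|^2 .$$
Thus $\|Lw\|/\|w\|$ is small, and (18) applies. So if $U$ contains half of each block, then $\|w1_U\|\ge\|w\|/2$. But on $U=\{i:(A\sigma)_i\ge0\}$ we have $w\le|h|+|A(\sigma-m)|$, a contradiction. $\square$

The next lemma will supply the hypothesis on $W$.

**Lemma 19** *For each $\eta'>0$ there is $\eta>0$ such that $x\in\mathbb X_0$, $\|h\|^2\le\eta n$ and $\Lambda(q)\le1+\eta$ imply $W(x)\le\eta'n$.*

**Proof** Here $o(\cdot)$ refers to $\eta\to0$. We have $A\preceq(1+\eta)D_{1/(1-m)}$. Multiply the first inequality in (19) by $w=m_-$ and sum. This gives $\langle w^2\rangle\le\langle w^2/(1+w)\rangle+o(n)$, and so $\|m_-\|^2=o(n)$.

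Let $u=m_+$ and $z=u-m_*$. Then $\|\nabla F(u)\|^2=o(n)$, and (6) gives $z^TLz+\langle u^2z^2\rangle=o(n)$. Hence $z^TAz\le\|z\|^2+o(n)$, and
$$z^TLz\ge\tfrac13\langle m_*^2z^2\rangle-o(n).$$
So $\langle m_*^2z^2\rangle=o(n)$. By (6), $F(u)=o(n)$, and therefore $W(x)=o(n)$. $\square$

#### 4.7.2 The values of $W$ at flat points

Let $\Delta_0$ be a large constant, and reduce $\eta_2$ when necessary. We consider parameters with
$$\Delta_0\le\Delta\le\eta_2n,\qquad\log^4\Delta\le s\le\eta_2n,\qquad1\le N^2\le1/\epsilon .$$
Let $\mathcal F(\Delta,s,N)$ be the set of $(s,N)$-flat $x\in\mathbb X_0$ with $W(x)\le2\Delta$ and $\|m_-\|^2\le2C_1s$.

For such $x$ we have $\|h\|\le\sqrt s$ by (13), and $\|m_-\|_\infty\lesssim\epsilon^2$ by (19). Put $u=m_+$ and $h_u=\nabla F(u)$. Then
$$h_u-h=\operatorname{artanh}m_--Am_-=Lm_-+(\varphi(m)-\varphi(m_*))m_- .$$
It follows that $\|h_u\|+\sqrt n\|h_u\|_\infty\lesssim\sqrt s$ and $|W(x)-F(u)|\lesssim s$. Together with flatness, it also gives for all $w$
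$$(h_u\cdot w)^2\lesssim s[w]^2_{x,N}\asymp s\left(w^TLw+\big\langle(m_*^2+u^2+N^{-2}(u+\theta+\epsilon))w^2\big\rangle\right).\tag{20}$$
Since $x-x_*=\Pi(u-m_*)-\Pi m_-+h/K$, (6) gives
$$\|x-x_*\|_0^2\lesssim\Delta+s,\qquad\|x-x_*\|^4\lesssim n(\Delta+s).\tag{21}$$
So every point within distance $O(\epsilon\sqrt n)$ of $x$ is admissible for both $s$ and $s/2$. Put $\lambda=\sqrt{\Delta/n}$. If $s\le\Delta$, then (8) and (11) give
$$\|u-m_*\|_\infty^2\lesssim\lambda,\qquad\|\theta\|_\infty\lesssim\epsilon+\lambda.\tag{22}$$

**Lemma 20** *Let $s\le\Delta$. The values of $W$ on $\mathcal F(\Delta,s,N)$ are covered by $(\log\Delta)^C$ intervals, each of length*
$$O\left(s+(sn^{1/4}/N^2)^{4/5}+s^{2/3}\Delta^{1/3}\right).$$
*If $N=1$, the lengths can also be taken to be $O(sn^{3/13})$.*

**Proof** The *type* of $x$ records, for each block, the integer $\lceil\log_2\max\{1,n^{1/4}\operatorname{med}u\}\rceil$, where $\operatorname{med}u$ is the lower median of $u$ on the block. By (22), each $n^{1/4}\operatorname{med}u$ lies in an interval of length $O(\Delta^{1/4})$. So there are at most $(\log\Delta)^C$ types.

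Let $x,x'$ have the same type. We bound $|W(x)-W(x')|$, starting from the identity used in the uniqueness proof of Brezis and Oswald [8]. Put $z=u-u'$, $v=u+u'$ and $\chi=z/v\in[-1,1]^n$, with $0/0=0$. Let
$$\mathcal W=\{v\,\phi(\chi):\ \phi\text{ is }\tfrac12\text{-Lipschitz on }[-1,1],\ \phi(0)=0\},$$
$$Q=s+\sup_{w\in\mathcal W}\left(|h_u\cdot w|+|h_{u'}\cdot w|\right).$$
The vectors $z/2$, $\chi u/3$ and $\chi u'/3$ belong to $\mathcal W$. Direct calculation gives
$$h_u\cdot\chi u'-h_{u'}\cdot\chi u=\langle\chi uu'(\varphi(u)-\varphi(u'))\rangle+Q_1,\qquad Q_1=\tfrac14\sum_{i,j}A_{ij}v_iv_j(\chi_i-\chi_j)^2 .$$
Therefore
$$\langle uu'z^2\rangle+Q_1\lesssim Q.\tag{23}$$

We next show that $\|z\|^4\lesssim nQ$. This is clear unless $\|z\|^2$ exceeds a large multiple of $s+\sqrt n$. By the mean value theorem and (22),
$$z=(1-m_*^2+O(\sqrt\lambda))\,(Az+h_u-h_{u'}),\tag{24}$$
so (18) applies to $z$.

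Call a block $V_a$, on which $z$ has mean $z_a$, *regular* if $|z_a|>4n^{-1/4}$ and $\sum_{V_a}(z_i-z_a)^2\le|V_a|z_a^2/16$. By (18), the sum of $|V_a|z_a^2$ over regular blocks is at least $\|z\|^2/2$. Consider a regular block with, say, $z_a>0$. Three quarters of its vertices have $u_i\ge z_i\ge z_a/2$. So $\operatorname{med}u\ge z_a/2$, and $\operatorname{med}u'\ge z_a/4$ because the types agree. Hence a quarter of the block has $u_iu_i'z_i^2\gtrsim z_a^4$. By Cauchy-Schwarz, $\langle uu'z^2\rangle\gtrsim\|z\|^4/n$, and (23) proves the claim.

Now (24) gives $\|z\|_\infty\lesssim(\|z\|+\sqrt s)/\sqrt n$, so $\langle z^4\rangle\lesssim Q$. We have $v^2z^2=4uu'z^2+z^4$ and $vz^2\le(v^2z^2)^{3/4}$. Thus, with $Y=n^{1/4}Q^{3/4}$,
$$\langle v^2z^2\rangle\lesssim Q,\qquad\langle vz^2\rangle+\epsilon\|z\|^2\lesssim Y.\tag{25}$$
The trapezium rule gives $F(u)-F(u')=\frac12(h_u+h_{u'})\cdot z+O(\langle v|z|^3\rangle)$. So $|W(x)-W(x')|\lesssim Q$, and it remains to bound $Q$.

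Let $w=v\phi(\chi)\in\mathcal W$. Then $|w|\le|z|$, and $v\phi(\chi)^2\in\mathcal W$. Since $Av\ge v-h_u-h_{u'}$, the identity (4) gives $w^T(I-A)w\le Q_1+Q$. Hence $w^TLw\lesssim Q+\langle m_*^2z^2\rangle$. Substitute this and (25) into (20), for both $x$ and $x'$. We get
$$Q^2\lesssim s\left(Q+N^{-2}Y+\langle\vartheta z^2\rangle\right),\qquad\vartheta=(m_*-v)_+^2+N^{-2}(\theta+\theta'),\tag{26}$$
where $\theta'$ belongs to $x'$. By (22), $\langle\vartheta z^2\rangle\lesssim\sqrt{\Delta Q}+N^{-2}Y$. Solving (26) for $Q$ gives the first bound.

Finally let $N=1$, and let $\tilde u$ be $u$ or $u'$. By (6), $\langle\tilde u(m_*-v)_+^4\rangle\lesssim h_{\tilde u}\cdot(\tilde u-m_*)\lesssim\sqrt{sn}$. Multiplying (10) by $\tilde u$ and summing gives
$$\langle\tilde u\theta\rangle=\kappa\langle\tilde u\rangle+\langle(\operatorname{artanh}\tilde u-h_{\tilde u})(1-m)(1-e^{-\theta})\rangle .$$
Here $(1-m)\operatorname{artanh}\tilde u\le\tilde u+C\tilde u(|z|+m_-)$, and $\theta-1+e^{-\theta}\asymp\theta^2$. So
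$$\langle\tilde u\theta^2\rangle\lesssim\sqrt{sn}+\langle\tilde u|z|\theta\rangle,\qquad\text{whence}\qquad\langle\tilde u\theta^2\rangle\lesssim\sqrt{sn}+Y .$$
The same holds for $\theta'$. As $|z|\le v$,
$$\langle\vartheta z^2\rangle\le\langle v\vartheta^2\rangle^{1/2}\langle vz^2\rangle^{1/2}\lesssim(sn)^{1/4}Y^{1/2}+Y .$$
Now (26) gives $Q\lesssim s+s^{4/5}n^{1/5}+s^{10/13}n^{3/13}\lesssim sn^{3/13}$. $\square$

#### 4.7.3 Saddle points

Let $s=\log^4\Delta$, and let $N_\Delta$ be the least of $1,2,4,\dots$ with $N_\Delta^2\ge\epsilon/\lambda$. Then $N_\Delta^2\le1/\epsilon$. We show that from a very flat point at height $\Delta$ there is a direction of descent.

**Lemma 21** *Let $N=N_\Delta$, $x\in\mathcal F(\Delta,s,N)$ and $W(x)\ge\Delta$. Then there is $z$ with*
$$\|z\|_{x,N}\le s^{1/3},\qquad W\le W(x)\ \text{ on }[x,x+z],\qquad W(x+z)\le W(x)-c\sqrt s.\tag{27}$$

**Proof** Let $w=u-m_*$ and $Q=w^TLw+\langle u(u+m_*)w^2\rangle$. We have $F(u)\asymp\Delta$. So by (6), $Q+\langle w^4\rangle\lesssim\Delta$ and $\lambda\|w\|^2\lesssim\Delta$. Also $uw^2\le(u(u+m_*)w^2)^{3/4}$, and $N^{-2}\le\lambda/\epsilon\le\Delta^{1/2}n^{-1/4}$. With (22) this gives
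$$[w]_{x,N}^2\lesssim\Delta+\Delta^{1/2}Q^{3/4}.$$
By (6) and (20), $Q\lesssim\sqrt s\,\Delta^{5/8}\le\Delta^{2/3}$. Substituting back, $[w]^2_{x,N}\lesssim\Delta$. Comparing $Q$ with $F(u)$ in (6) shows that $\langle m_*^2w^2\rangle\gtrsim\Delta$. Hence for $|t|\le c$,
$$\frac{d^2}{dt^2}F(m+tw)\le w^TLw+C\langle(m+tw)^2w^2\rangle-\tfrac13\langle m_*^2w^2\rangle\le C(Q+s+t^2\Delta)-c\Delta\le-c'\Delta .$$
Choose $t$ with $t^2=\sqrt s/\Delta$ and $t\,h\cdot w\le0$. By (9), $z=t\Pi w$ satisfies (27). $\square$

### 4.8 Reaching the centre

We now prove Lemma 5. Let $\eta_3$ be a constant which is small in terms of $\eta_2$ and $a$, and let $\gamma=\gamma(\eta_3,K)$ be as in Lemma 13. Let $\mathcal H$ be the event that $\sigma$ is positive and that all components of size at least $\gamma n$ are coloured $+1$.

Given $\omega$, the event $\mathcal H$ is the intersection of at most $k_0+1/\gamma$ events which are increasing in the colours of the components. By symmetry each has probability at least $1/2$. So Harris's inequality gives
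$$\Pr(\mathcal H\mid\omega)\ge c_2:=2^{-k_0-1/\gamma}.$$
We will find a constant $R$ such that
$$\hat\nu(\mathcal H,\ x\notin\mathcal B_R)\le c_2/4.\tag{28}$$
This implies that $\nu(x\in\mathcal B_R)\ge c_2/2$.

The only properties of the density $g$ used in proving (28) are (2) and the closeness of the two laws of $\sigma$. So (28) also holds for $g\equiv1$, when $\hat\nu=\Pr$. Since $\Pr(\sigma^\circ\in S,\mathcal H)\ge c_2/2$, Lemma 5 follows with $c_1=c_2/4$.

**Heights of order $n$.** Let $\mathcal A=\mathcal H\cap\{\Lambda(1_M)>1+\eta_3\}$. By Lemma 13, $\nu(\mathcal A)\le e^{-\gamma n}$. We always have $g,\hat g\le e^{Cn}$. So Lemma 4(ii) gives
$$\hat\nu(\mathcal A)\le e^{-n}+\hat\nu(\hat g\ge e^{-n},\ g\le e^{-\gamma n/2}\hat g)+e^{\gamma n/2}\nu(\mathcal A)=o(1).$$
By Lemma 9 with $\mathcal L=[-n,Cn]$, we have $\nu(g\ge e^{\eta n}\bar g)=o(1)$ for every fixed $\eta>0$. Taking $\eta$ small and using Lemma 8(ii), we get $\nu(\mathsf d>\eta_3n)=o(1)$. Also $\|h\|\lesssim\|\xi\|+\sqrt{\mathsf d}$ by (7).

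If $\Lambda(1_M)\le1+\eta_3$ and $\mathsf d\le\eta_3n$, then $\Lambda(q)\le1+C\sqrt{\eta_3}$ by Lemma 10(iv), so Lemma 19 applies. Let $\mathcal K$ be the event that $\sigma$ is positive, $x\in\mathbb X_0$, and
$$W(x)\le\eta_2n,\qquad\|h\|^2+\mathsf d\le C\eta_3n,\qquad g\le e^{\eta_3n}\bar g .$$
The laws of $(\sigma,x)$ under $\nu$ and $\hat\nu$ are within distance $1/T$. We have therefore shown that
$$\hat\nu(\mathcal H,\ x\notin\mathcal B_R)\le\nu(\mathcal K,\ x\notin\mathcal B_R)+o(1).\tag{29}$$

**Steep points.** Fix $\Delta\in[\Delta_0,\eta_2n]$ and put $s_0=\log^4\Delta$. On $\mathcal K\cap\{W\le2\Delta\}$, let $s$ be the least of $s_0,2s_0,4s_0,\dots$ such that
$$\text{(a) }x\text{ is }(s,1)\text{-flat},\qquad\text{(b) }g\le e^{as}\bar g,\qquad\text{(c) }\mathsf d\le s .$$
As $\eta_3$ is small, (13) shows that $s\le\eta_2n$. Let $\mathcal K_s$ be the event on which the value $s$ is taken.

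On $\mathcal K_s$ we have $x\in\mathcal F(\Delta,s,1)$, by Lemma 18. By (21), $x\in\mathcal B_{R'}$ with $R'=C\sqrt{\Delta+s}$. Lemma 17 now gives
$$\nu(\mathcal K_s,\ |\log(g\,\mathsf p)|>2s)\lesssim e^{-cs}+n^{-1/10}.\tag{30}$$
If $R'>n^{1/100}$ then $s\gtrsim\log^4n$, and for the upper tail we use (b) and Lemma 17(i) in place of Lemma 17(iii).

Outside the event in (30), $\log g=W(x)+\text{const}+O(s)$. So $\log g$ lies in a set $\mathcal L$ with
$$\#(\mathcal L,s)\lesssim(\log\Delta)^Cn^{3/13}.$$
This is Lemma 20 when $s\le\Delta$, and is trivial when $s>\Delta$.

If $s>s_0$, then one of (a), (b), (c) fails for $s/2$. If (a) fails we use Lemma 15, and if (b) fails we use Lemma 9. The failure of (c) has measure $O(e^{as-cs/2})$ by Lemma 8(ii), and we may take $a$ small. Since $T\ge n^{1/4}$ and $\frac14-\frac3{13}=\frac1{52}$,
$$\sum_{s>s_0}\nu(\mathcal K_s)\lesssim n^{-1/52}(\log n)^C+e^{-cs_0}\lesssim\Delta^{-1/60}.\tag{31}$$

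**Flat points.** Now let $s=s_0$, and consider $\mathcal K_s\cap\{W\ge\Delta\}$. We assign to $x$ a power of two $N\le N_\Delta$ and a vector $z$ satisfying (27).

If $x$ is $(s,N_\Delta)$-flat, take $N=N_\Delta$ and use Lemma 21. Otherwise let $N\ge2$ be least such that $x$ is not $(s,N)$-flat. Then some $z$ has $\|z\|_{x,N}=1$ and $h\cdot z\le-\sqrt s$, and it satisfies (27) by Lemma 11. In both cases the dual norm of $h$ with respect to $\|\cdot\|_{x,N}$ is at most $2\sqrt s$.

Fix $N$. By (13), the $\|\cdot\|_{x,N}$-ball of radius $2s^{1/3}$ about $x$ has Euclidean radius at most $\epsilon\sqrt n$. By Lemma 11, the dual norm of $\nabla W$ is at most $3\sqrt s$ on this ball, and hence so is its Euclidean norm.

The norms $\|\cdot\|_{x,N}$ are comparable on each cube of side $\epsilon\sqrt n$. So on each cube we can round $z$ to a net of mesh $c/\sqrt s$, with $D\le s^C$ points. This changes $W$ along the segment by $O(1)$. After rounding, $[x,x+z(x)]$ is an $O(s^{1/3}N)$-step path.

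Outside the event in (30), Lemma 20 (for $N$ or $N/2$) places $\log g$ in a set $\mathcal L$ whose size we now bound. If $N=1$, then $\#(\mathcal L,1)\le s^Cn^{3/13}$. If $N>1$, then $N^2\le4\epsilon/\lambda\le sn^{1/4}\Delta^{-1/2}$, and so
$$N^2\#(\mathcal L,1)\le s^C\left(N^2\Delta^{1/3}+n^{1/5}N^{2/5}\right)\le s^Cn^{1/4}\Delta^{-1/10}.$$
By Lemma 16(ii), the part where $g\ge6\bar g(x+z(x))$ has measure at most $s^C(n^{-1/52}+\Delta^{-1/10})$.

The remaining part has measure at most $6\int\bar g(x+z(x))\,\mathsf p(x)\,dx$. Here $\mathsf p(x)\lesssim e^{-c\sqrt s}\mathsf p(x+z(x))$. The map $x\mapsto x+z(x)$ is a piecewise translation, and is at most $O(D)$-to-one. So the integral is $O(De^{-c\sqrt s})$.

We sum over $N$. The sum of the bounds from Lemma 16 is dominated by the terms $N=1$ and $N=N_\Delta$, since the middle expression above grows geometrically in $N$. The last integral needs more care, because there may be of order $\log n$ values of $N$. If $\Delta\ge n^{1/100}$, this costs only a factor $O(\log\Delta)$.

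If $\Delta<n^{1/100}$, there are $O(\log\Delta)$ values of $N$ above $N_0=n^{1/8}\Delta^{-5}$. We treat all smaller values together, as follows. Put $R'=C\sqrt\Delta$, and take the parameter $s'\asymp R'^4$ of (17). For $N\le N_0$ we have $\|z\|_{x,N_0}\le\|z\|_{x,N}\le s^{1/3}$ before rounding. Also $\|\cdot\|_0\le\|\cdot\|_{x,N_0}$, since $\epsilon/N_0^2\ge n^{-1/2}$. So by (17), the dual norm of $\nabla W$ with respect to $\|\cdot\|_{x,N_0}$ is $O(\Delta^{3/2})$. We can therefore round $z$ to a net with $D'\le\Delta^C$ points on each cube. The resulting paths have at most $\Delta^CN_0$ steps for $s'$.

The exponents here stay the same if we lower $N_0$ to $n^{1/8}\Delta^{-C'}$ for any constant $C'\ge5$, and there are still only $O(\log\Delta)$ values of $N$ above $N_0$. (If $N_0<1$, no values remain.) Take $C'$ large, and use the trivial bound $\#(\mathcal L,1)\lesssim\Delta$. Then the values $N\le N_0$ contribute in total
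$$O\left(\Delta^CN_0^2/T+\Delta^Ce^{-c\sqrt s}\right)=O(1/\Delta).$$
As $\sqrt s=\log^2\Delta$, we conclude in all cases that
$$\nu(\mathcal K_{s_0},\ W\ge\Delta)\lesssim\Delta^{-1/60}.\tag{32}$$

**Conclusion.** Sum (31) and (32) over $\Delta=\Delta_0,2\Delta_0,4\Delta_0,\dots$. Apart from measure $O(\Delta_0^{-1/60})$, on $\mathcal K$ we have $x\in\mathcal F(\Delta_0,\log^4\Delta_0,1)$. By (21), this set lies in $\mathcal B_R$ with $R=C\sqrt{\Delta_0}$. For large $\Delta_0$, (29) now gives (28). This proves Lemma 5 and Theorem 2(i). $\square$

## 5 Coupling for Large $np$

Let $G$ be as in Theorem 1, and put $d=np$. For any constant $d_0$, Theorem 2(i) covers $d\le d_0$. So the next lemma completes the proof of Theorem 1(i).

**Lemma 22** *There is $d_0=d_0(\delta)$ such that $\tau=O(n^{1/6}\log n)$ uniformly for $d\ge d_0$.*

As in [22], we follow one large component in each well-connected part of $G$. The notation of Section 4 is not used here.

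### 5.1 Cores

Let $\gamma=\delta/2$ and $b=\gamma^2/16$. Choose a partition $V_1,\dots,V_k$, with any number of parts, which minimises
$$\sum_{i<j}\big(e(V_i,V_j)-\gamma|V_i||V_j|\big).$$
(A similar decomposition is used in [1].) Splitting a part cannot reduce this sum, so $e(U,V_i\setminus U)\ge\gamma|U||V_i\setminus U|$ for $U\subseteq V_i$. Merging cannot reduce it either, so $|V_i|(\delta n-|V_i|)\le\gamma|V_i|n$. Thus $|V_i|\ge\gamma n$, and every vertex has at least $8bn$ neighbours in its own part.

Let $H$ contain each edge of $G$ independently with probability $p$, and take $\omega$ to consist of its monochromatic edges. Let $\mathcal P$ be the following event: for all $i$ and all $O$ with $|O|\le2bn$, some component of $H[V_i\setminus O]$ misses at most $4bn$ vertices of $V_i$.

If $\mathcal P$ fails, then some $V_i\setminus O$ splits into sets $U,U'$, with $bn\le|U|\le|U'|$, which are not joined in $H$. But $e(U,U')\ge|U|(8bn-2bn)\ge6b^2n^2$. So for large $d_0$,
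$$\Pr(\mathcal P^c)\le k3^ne^{-6b^2dn}\le e^{-n}.$$

Given $O$ with $|O|\le bn$, the *core* of $V_i$ is the largest component of $H[V_i\setminus O]$. Let $Z\supseteq O$ be the set of vertices in no core, and put $\zeta=e^{-4bd}$. For $U\subseteq V\setminus O$ with $|U|\le bn$,
$$\Pr(U\subseteq Z,\ \mathcal P\mid H[O\cup U])\le\zeta^{|U|}.\tag{33}$$
To see this, expose $H[V\setminus(O\cup U)]$. If $\mathcal P$ is to hold, each vertex of $U$ has at least $4bn$ neighbours in the large component of its part, and these edges are still unexposed.

For a colouring $X$, let $O(X)$ be the set of vertices which do not have the majority colour of their part. Suppose that $|O(X)|\le bn$, and let $X'$ be the next state. On $\mathcal P$, each core determines the new majority colour of its part. So by (33),
$$\Pr(v\in O(X'),\ \mathcal P)\le\tfrac12\left(1_{v\in O(X)}+\zeta\right).\tag{34}$$

Let $\alpha_{ij}(v)$ be the fraction of the edges between $V_i$ and $V_j$ which meet $v$, or 0 if there are no such edges. Give $v$ the weight
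$$\alpha(v)=10p+d\sum_{i<j}\alpha_{ij}(v).$$
The total weight is $\alpha(V)=O(d)$.

### 5.2 Coupling the process

Call a pair $ij$ *strong* if $p\,e(V_i,V_j)\ge d$, and *weak* otherwise. Two colourings $X,Y$ are *aligned* if they have the same majority colours, and these colours agree across every strong pair. Put
$$\Phi=4\alpha(O(X))+4\alpha(O(Y)).$$

**Reaching alignment.** First run the chains independently. The expected number of monochromatic edges joining different components of $\omega$ is at most $n/p$. Indeed, if the edges are exposed in turn, each one which joins two current components merges them with probability $p$. This is the sampling lemma of [17].

So the number $B_t$ of bichromatic edges satisfies $\mathbf EB_{t+1}\le\frac12(\mathbf EB_t+n/p)$, and $\mathbf EB_t\le2n/p$ for $t\ge2\log_2n$. Since $B_t\ge8bn|O(X_t)|$, we get $\Pr(|O(X_t)|>bn)=O(1/d)$ for these $t$.

Apply (34) for a further $\lceil2\log_2d\rceil$ steps, and then (33) for one more. If $d_0$ is large, then with probability at least $1/2$ the last step satisfies $\mathcal P$ and $\alpha(Z)\le1/16$. All cores are then coloured $+1$ with probability at least $2^{-k}$. So after $O(\log n)$ steps, with probability at least $4^{-k-1}$, the chains are aligned and $\Phi\le1/2$.

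**The coupled step.** Suppose that $X,Y$ are aligned and $\Phi<1$. Put $O=O(X)\cup O(Y)$, so that $p|O|\le1/40$ and $|O|\le bn$. Use the same $H$ in both chains, and define the cores and $Z$ from $O$. List the vertices with the core vertices first, and attach an independent uniform colour to each vertex. In both chains, each component takes the colour of its first vertex.

Call the step *good* if

- $\mathcal P$ holds;
- the two cores of each strong pair are joined by an edge of $H$;
- no edge of $H$ between the parts of a weak pair meets $Z$.

Edges between parts are independent of $Z$. Given $Z$, a strong pair fails with probability at most $e^{-d/2}+2\alpha_{ij}(Z)$, and a weak pair with probability at most $d\alpha_{ij}(Z)$. By (33) and (34),
$$\Pr(\text{not good})\le\Phi/4+\eta,\qquad\mathbf E(\Phi';\text{good})\le\Phi/2+\eta,$$
where $\eta\to0$ as $d_0\to\infty$. Hence $\mathbf E((1-\Phi')_+;\text{good})\ge(1-2\eta)(1-\Phi)$. Let $\mathcal G_t$ be the event that the first $t$ coupled steps are good, with $\Phi<1$ throughout. Then
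$$\Pr(\mathcal G_t)\ge\tfrac12(1-2\eta)^t .$$

This iteration needs a good step to preserve alignment. Group the parts into classes connected by strong pairs. In both chains, the cores of a class lie in one component. Any edge of $H$ between classes joins two core vertices, so it belongs to $\omega$ in both chains or in neither. Thus the two chains partition the cores in the same way, and give them the same colours.

**Contraction.** Let $D\subseteq O$ be the set where $X$ and $Y$ differ. In a good step, a component of $H[Z]$ which avoids $D$ meets the same edges of $\omega$ in both chains. Its vertices therefore receive the same colours. Any other vertex of $Z$ disagrees with probability at most $1/2$.

Let $v\in D$ and $l\le bn$. By (33), on $\mathcal P$ the expected number of paths of length $l$ from $v$ in $H[Z]$ is at most $(p|O|+d\zeta)^l\le5^{-l}$. So the expected size of the component of $v$, on $\mathcal P$, is at most $5/4+n5^{-\lfloor bn\rfloor}\le3/2$. It follows that
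$$\mathbf E(|D_t|;\mathcal G_t)\le(3/4)^tn .$$

Take $t=\lceil8\log n\rceil$. If $d_0$ is large, the chains meet with probability at least $\frac12(1-2\eta)^t-1/n\ge n^{-1/6}$. This proves Lemma 22. $\square$

## 6 The Lower Bound

We prove Theorem 2(ii), in the notation of Section 4. Theorem 1(ii) is the case where $A$ is the adjacency matrix divided by $\lambda_1\ge\delta n$.

When the largest eigenvalue of $A$ is 1, we have $m_*=0$ and $L=I-A$. Also $\|x\|_0^2\asymp x^TLx+n^{-1/2}\|x\|^2$. By (5), on $\mathbb X_0$,
$$W(x)\gtrsim x^TLx+\|x\|^4/n\ge c\|x\|_0^2-1 .$$
By (17), $W=O(1)$ on $\mathcal B_1$. The event $x\notin\mathbb X_0$ is exponentially unlikely. So Lemma 8 gives $\mathsf p\asymp1$ on $\mathcal B_1$ and $\mathbf E\|x\|^2\lesssim\sqrt n$. Since $\|m\|\lesssim\|x\|$, it also gives
$$\mathbf E(w\cdot\sigma)^2\lesssim\sqrt n\,\|w\|^2.\tag{35}$$

Let $v\ge0$ satisfy $Av=v$ and $\|v\|_\infty=1$. Then $\|v\|^2\ge n/K^2$. Our test function is $f(\sigma)$, where
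$$f(w)=(vw)^TA(vw).$$
By the second fact quoted in Section 3, the next lemma completes the proof.

**Lemma 23** $\mathrm{Var}(f)\gtrsim n$ *and* $\mathcal E(f)\lesssim n^{3/4}$.

**Proof** On $\mathcal B_1$ we have $\|x-\Pi m\|=O(1)$ and $\|m-\Pi m\|^2\lesssim m^TLm=O(1)$. By Lemma 8(ii), $\bar f(x)=f(x)+O(n^{1/4})$ there. The point $x=n^{1/4}v/\|v\|$ lies in $\mathcal B_1$, and Cauchy-Schwarz gives
$$f(x)=\frac{\sqrt n}{\|v\|^2}\sum_{i,j}A_{ij}v_i^2v_j^2\ge\frac{\sqrt n\,\|v\|^2}{Kn}\gtrsim\sqrt n .$$
The standard deviation over a ball and the supremum over it are equivalent norms on quadratic forms in $r$ variables. So $\mathrm{Var}(f)\ge\mathrm{Var}(\bar f)\gtrsim n$.

For a component $U$ of $\omega$, let $b_U$ be the restriction of $A(v1_U)$ to $V\setminus U$. Then
$$\mathrm{Var}(f\mid\omega)\le2\sum_U\sum_{U'\ne U}(b_U\cdot1_{U'})^2 .$$
Given that $U$ is a component, the inner sum has mean $b_U^T\mathsf C\,b_U$. Here $\mathsf C$ is the correlation matrix of the Ising model on $V\setminus U$.

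We bound this mean in two ways. By Griffiths' inequality, $\mathsf C$ is entrywise at most the correlation matrix on $V$. So (35) gives $b_U^T\mathsf Cb_U\lesssim|U|^2/\sqrt n$.

Next let $A'$ be the restriction of $A$ to $V\setminus U$. Fisher's walk bound [14] gives $\mathsf C\le\sum_{t\ge0}A'^t$ entrywise. Since $b_U=v-A'v$ on $V\setminus U$, we get $\mathsf Cb_U\le v$. Hence $b_U^T\mathsf Cb_U\le v^TA(v1_U)\le|U|$.

Write $U(i)$ for the component of $i$, and let $\kappa=n^{-1/2}$. The two bounds give
$$\mathcal E(f)\lesssim\sum_i\mathbf E\min\{1,\kappa|U(i)|\}\lesssim\sum_i\mathbf E\left(1-e^{-\kappa|U(i)|}\right).$$
By symmetry it suffices to consider $i\in M$. Given $\sigma$, the size of $U(i)$ is dominated by that of the Poisson branching process on $M$ with mean matrix $J$. So the last summand is at most $\theta(1_M)_i$, with $s=1$. Apply Lemma 10(ii), and Lemma 10(iv) with $q'=\frac12$. This gives
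$$\|\theta(1_M)\|_\infty\lesssim n^{-1/4}+\|JD_\sigma J\| .$$
Finally, correlations are nonnegative, so (35) gives
$$\mathbf E\|JD_\sigma J\|_F^2=\sum_{i,j}(J^2)_{ij}^2\,\mathbf E\sigma_i\sigma_j\lesssim n^{-2}\,\mathbf E\langle\sigma\rangle^2\lesssim n^{-1/2}.$$
Hence $\mathcal E(f)\lesssim n^{3/4}$. $\square$
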